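# THE STATISTICAL PRICE OF RULING OUT LATE BLOOMERS IN BEST-ASYMPTOTE IDENTIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A run that trails today may be a late bloomer, with a large transient that hides the best limit. In the model $Y_{i,s}=\mu_i+\beta_is^{-r}+\varepsilon_{i,s}$ with $0<r<1/2$, extrapolating a run to its limit inflates the variance by $\kappa=(1-r)^2/r^2$. We ask which runs must pay this factor when the amplitudes are known only to be nonnegative.

At fixed confidence, every losing run pays and the winner does not. We determine the sample complexity to first order, uniformly over all amplitudes. For two fixed arms, the price relative to a revealed-amplitude oracle is exactly $1/(4r^2)$, and the winner should receive the fraction $r$ of the updates. The same constants are exact for a nonparametric class in which $r$ is only a lower bound on the decay rate.

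At fixed budget, only one losing run pays. For two arms we find the whole Pareto frontier between the fixed-amplitude and worst-amplitude error exponents. Adaptive sampling strictly beats every deterministic allocation, and it favors the arm that is behind. For $K$ arms, the optimal budget multiplier among policies that are consistent uniformly in the amplitudes is $\log K+r^{-2}$, up to an absolute additive constant. The price of extrapolation thus adds to the usual $\log K$ instead of multiplying it.

## 1 INTRODUCTION

Suppose that $K$ training runs compete for updates and that we want the one with the lowest limiting loss. Following Anonymous (2027), the $s$th update of arm $i$ returns

$$Y_{i,s}=\mu_i+\beta_is^{-r}+\varepsilon_{i,s},\qquad \varepsilon_{i,s}\overset{\rm iid}{\sim}N(0,1),\qquad\beta_i\ge0. \tag{1}$$

The known noise variance has been scaled to one. We assume $0<r<1/2$ and write

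$$\kappa=(1-r)^2/r^2,\qquad\text{so that}\qquad 1+\sqrt\kappa=1/r. \tag{2}$$

Anonymous (2027) shows that unknown amplitudes multiply the two-arm budget by $\kappa$ when the gap shrinks at the root-budget scale. The same paper shows that they cost nothing at a fixed gap, provided a bound on their difference is known. Such a bound excludes arbitrarily late bloomers by assumption.

If late bloomers must instead be excluded by the data, which runs have to be extrapolated? Least squares extrapolates all of them. This ignores the sign constraint in (1): an improving run can be better than it looks, but it cannot be worse. It also ignores the fact that a late bloomer has a visibly steep curve, so that a policy can tell where to spend its effort.

**Contributions.** We quantify both effects.

1. **At fixed confidence, the losers pay.** We find the exact first-order complexity for every $K$, uniformly in the amplitudes (Theorem 1). At fixed amplitudes it is that of a stationary bandit with variance $1$ on the best arm and $\kappa$ on the others. This value persists without the power-law form (Theorem 2).
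2. **An exact two-arm frontier.** At fixed budget, a one-parameter family of two-stage rules attains every Pareto-optimal pair of fixed-amplitude and worst-amplitude exponents (Theorem 3).
3. **At fixed budget, one loser pays.** One extra pairwise comparison protects any policy against late bloomers (Proposition 2). The resulting additive price is optimal up to an absolute additive constant (Theorem 4).

**Notation.** An instance $\theta=(\mu,\beta)$ has $\beta\in[0,\infty)^K$ and a unique best arm. In the analysis that arm is labeled $1$, and $\Delta_j=\mu_j-\mu_1$. Policies may be adaptive and randomized. For a count vector $\mathbf n$, put $|\mathbf n|=\sum_in_i$ and

$$\|\theta-\theta'\|_{\mathbf n}^2=\sum_i\sum_{s\le n_i}\{\mu_i-\mu_i'+(\beta_i-\beta_i')s^{-r}\}^2 .$$

We write $\Phi$ for the standard normal distribution function. Constants $c,C>0$ may change from line to line and may depend on $(K,r,\mu)$, but never on $\beta$.

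## 2 RELATED WORKS

The closest work is Anonymous (2027). Its Theorem 16 gives the two-arm fixed-confidence constant $8/\Delta^2$ under an amplitude bound. Without the bound, its Corollary 7 attains $8\kappa/\Delta^2$, with no matching lower bound. We show that the optimal constant is $2/(r^2\Delta^2)$, which is smaller by the factor $4(1-r)^2$. Cella et al. (2021), Takemori et al. (2024), and Mussi et al. (2024) study related improving bandits with finite-horizon targets.

*Table 1: Two-arm budget divided by the oracle budget. The last three rows concern fixed instances and no known amplitude bound.*

| Setting | Price | At $r=0.1$ | Source |
|---|---|---|---|
| Shrinking gap | $\kappa$ | 81 | Anonymous, Thm. 2 |
| Fixed gap, known amplitude bound | $1$ | 1 | Anonymous, Thm. 16 |
| Least squares | $\kappa$ | 81 | Anonymous, Cor. 7 |
| Best deterministic allocation, fixed budget | $(1+\kappa)/2$ | 41 | Theorem 3 |
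| Best policy, fixed confidence or budget | $1/(4r^2)$ | 25 | Theorems 1, 3 |

For two stationary arms at fixed budget, uniform sampling cannot be dominated in the equal-variance Gaussian model (Kaufmann et al., 2016) or the Bernoulli model (Wang et al., 2024). For $K$ stationary arms, a factor $\log K$ is sufficient (Audibert et al., 2010) and necessary (Carpentier & Locatelli, 2016). Wang et al. (2023) and Khair & Komiyama (2026) sharpen the analysis of successive rejects. We claim no novelty for the stationary benchmark in Theorem 4 and prove it only for completeness.

**Statistical positioning.** Likelihood-ratio stopping goes back to Chernoff (1959) and Garivier & Kaufmann (2016). Guessing an answer and then verifying it follows Karnin (2016). The role of one-sided distances under convex constraints is known from Cai & Low (2004) and Armstrong & Kolesár (2018). Our fixed-budget lower bounds adapt the limiting-allocation argument of Komiyama et al. (2022) and Degenne (2023) to reference instances whose amplitudes grow with the budget. Asking for robustness together with efficiency on easy instances is in the spirit of Abbasi-Yadkori et al. (2018).

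## 3 THE SINGLE-ARM PRICE IS ONE-SIDED

Put $a_n=\sum_{s\le n}s^{-r}$, $b_n=\sum_{s\le n}s^{-2r}$, and $D_n=n-a_n^2/b_n$. Comparison with integrals gives

$$a_n\sim\frac{n^{1-r}}{1-r},\qquad b_n\sim\frac{n^{1-2r}}{1-2r},\qquad \frac{D_n}{n}\to\frac1\kappa. \tag{3}$$

We use three statistics of the first $n\ge2$ observations of an arm:

$$\overline Y(n)=\frac1n\sum_{s\le n}Y_s,\qquad \widehat\mu(n)=\sum_{s\le n}\frac{1-(a_n/b_n)s^{-r}}{D_n}\,Y_s,\qquad \check\mu(n)=\min\{\overline Y(n),\widehat\mu(n)\}.$$

The sample mean has variance $1/n$. The least-squares (OLS) intercept $\widehat\mu(n)$ is unbiased under (1) and has variance $1/D_n$. Let

$$\mathcal G_r=\{g:\mathbb N\to[0,\infty):\ s^rg(s)\text{ is nonincreasing}\}.$$

This cone contains every nonnegative mixture of powers with exponents at least $r$.

**Proposition 1 (One-sided information).** *(a) The least squared displacement of the first $n$ means that moves the limit by $u\in\mathbb R$ is*

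$$I_n(u,\beta):=\min_{\beta'\ge0}\sum_{s\le n}\{u+(\beta'-\beta)s^{-r}\}^2=D_nu^2+(n-D_n)\Big(u-\frac{\beta b_n}{a_n}\Big)_+^2. \tag{4}$$

*(b) If $\mathbb EY_s=\mu+g(s)$ with $g\in\mathcal G_r$, then $\mathbb E\widehat\mu(n)\le\mu\le\mathbb E\overline Y(n)$. Both biases are $O(g(1)n^{-r})$.*

*Proof.* See Appendix A.

Lowering a limit therefore costs about $nu^2/\kappa$. Raising it costs about $nu^2$ once the transient is small compared with $u$.

## 4 FIXED-CONFIDENCE IDENTIFICATION

A policy with stopping time $\tau$ is *$\delta$-correct* if, on every instance, it stops with a wrong answer with probability at most $\delta$. Put $L=\log(1/\delta)$ and $D_0=I_0=0$, and define

$$B_L(\theta)=\min\Big\{|\mathbf n|:\ \min_{j\ne1}\min_{0\le u\le\Delta_j}\big[I_{n_1}(u,\beta_1)+D_{n_j}(\Delta_j-u)^2\big]\ge2L\Big\},$$

$$\Gamma_\gamma(\mu)=\min\Big\{\sum_it_i:\ t_i>0,\ \ \frac1{t_1}+\frac\gamma{t_j}\le\frac{\Delta_j^2}{2}\ \text{ for all }j\ne1\Big\}.$$

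The oracle complexity is $\Gamma_1(\mu)L$ to first order (Garivier & Kaufmann, 2016).

**Theorem 1 (Exact complexity, uniformly in the amplitudes).** *Fix $\mu$ and let $\delta\downarrow0$. Every family of $\delta$-correct policies satisfies*

$$\liminf\ \inf_{\beta\ge0}\ \mathbb E_\theta\tau/B_L(\theta)\ge1 .$$

*One family, which does not depend on $\theta$, satisfies*

$$\limsup\ \sup_{\beta\ge0}\ \mathbb E_\theta\tau/B_L(\theta)\le1 .$$

*Moreover, $B_L(\theta)/L\to\Gamma_\kappa(\mu)$ if $\beta_1=o(L^r)$, and in particular at every fixed instance. If $\beta_1/L^r\to\infty$, the limit is $\kappa\Gamma_1(\mu)$.*

*Proof.* See Appendix B.

The losers' amplitudes do not appear in $B_L$. For $K$ arms with a common gap $\Delta$,

$$\Gamma_\kappa(\mu)=\frac{2}{\Delta^2}\Big(1+\sqrt{\kappa(K-1)}\Big)^2. \tag{5}$$

The price $\Gamma_\kappa/\Gamma_1$ is thus $1/(4r^2)$ at $K=2$ and tends to $\kappa$ as $K\to\infty$. For arbitrary gaps, the first-order condition for $\Gamma_\kappa$ is $\kappa t_1^2=\sum_{j\neq1}t_j^2$. By (2), the winner's share is at most $r$, with equality for two arms.

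**Proof roadmap.** The hardest alternative depends on the final pull counts, which are random. Anonymous (2027, Corollary 2) shows that this defeats fixed alternatives in the local problem. Here there are only polynomially many relevant count vectors, while the error probability is exponentially small. We can therefore choose a separate alternative for each count vector and take a union bound.

**Theorem 2 (The constant does not need a power law).** *Replace $\beta_is^{-r}$ in (1) by an unknown $g_i\in\mathcal G_r$, and require $\delta$-correctness on this larger class. At every fixed instance, every $\delta$-correct family has $\liminf\mathbb E\tau/L\ge\Gamma_\kappa(\mu)$. One family has $\mathbb E\tau/L\to\Gamma_\kappa(\mu)$ at every fixed instance.*

*Proof.* See Appendix C.

The attaining policy stops once one arm's sample mean is significantly below every other arm's OLS intercept.

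## 5 TWO ARMS UNDER A FIXED BUDGET

Return to (1). Let $\pi$ be a sequence of policies using $T$ pulls, with error probabilities $e_T(\mu,\beta)$. Define

$$\mathcal E(\mu)=\liminf_T-\tfrac1T\log e_T(\mu,0),\qquad \mathcal E^{\rm w}(\mu)=\liminf_T-\tfrac1T\log\sup_{\beta\ge0}e_T(\mu,\beta).$$

The first exponent is unchanged if $0$ is replaced by any fixed $\beta$ (Appendix A). With $H(\mu)=\sum_{j\ne1}2/\Delta_j^2$, the *budget multipliers* are

$$A(\pi)=\sup_\mu\frac1{H(\mu)\mathcal E(\mu)},\qquad W(\pi)=\sup_\mu\frac1{H(\mu)\mathcal E^{\rm w}(\mu)}\ \ge A(\pi).$$

To first order, error $\delta$ is reached with $AHL$ pulls at fixed amplitudes, and with $WHL$ pulls at the worst amplitudes.

Call $\pi$ *safe* if $\sup_{\beta\ge0}e_T(\mu,\beta)\to0$ for every $\mu$. Finite $W$ implies safety, whereas ranking by sample means is not safe. An oracle can subtract the transients, so its multiplier $A_{\rm or}$ is the infimum of $A$ over all policies, safe or not. For two arms, $A_{\rm or}=4$.

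**The rule $\pi^p$.** Fix $p\in[r,1/2]$ and $n=\lfloor pT\rfloor$. Pull both arms $n$ times, and let $i$ be the arm with the smaller sample mean. Give all remaining pulls to the other arm $j$. Recommend $j$ if $\widehat\mu_j(T-n)<\check\mu_i(n)$, and $i$ otherwise.

**Theorem 3 (Exact two-arm frontier).** *Let $K=2$, and put*

$$A_p=\frac1p+\frac\kappa{1-p},\qquad W_p=\frac{\kappa}{p(1-p)} .$$

*The rule $\pi^p$ has $(A,W)=(A_p,W_p)$. Every safe policy has $A\ge A_p$ and $W\ge W_p$ for some $p\in[r,1/2]$. In particular, the least $A$ among safe policies is $A_r=r^{-2}$. Among safe policies with deterministic allocation it is $A_{1/2}=2(1+\kappa)>r^{-2}$.*

*Proof.* See Appendices D and E.

Balanced OLS has $(A,W)=(4\kappa,4\kappa)$, so $\pi^{1/2}$ dominates it. The rule $\pi^r$ matches the fixed-confidence constant (5) with a single adaptive decision.

## 6 MANY ARMS UNDER A FIXED BUDGET

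**Proposition 2 (One appeal suffices).** *For every policy $\pi^0$ and every $t\in(0,1)$, there is a safe policy $\pi$ such that, for all $\mu$,*

$$\mathcal E_\pi(\mu)\ge\min\big\{(1-t)\,\mathcal E_{\pi^0}(\mu),\ t\,r^2\Delta_{\min}^2/2\big\}.$$

The policy $\pi^0$ names an *incumbent*, and a sublinear OLS pilot names an *appellant*. The appellant's intercept is then compared with the incumbent's sample mean.

For example, take a common gap $\Delta$ and let $\pi^0$ rank uniformly sampled means. The best $t$ gives a safe budget of $(2K+r^{-2})\,2L/\Delta^2$. By (5), the stronger fixed-confidence guarantee needs about $\kappa K\cdot2L/\Delta^2$ when $K$ is large.

**Theorem 4 (The price is additive).** *Let $h_K=\sum_{m=1}^{K-1}1/m$. For all $K\ge2$ and $0<r<1/2$,*

$$h_K+r^{-2}-1\ \le\ \inf_{\pi\ \rm safe}A(\pi)\ \le\ h_K+r^{-2}+4. \tag{6}$$

*In comparison, both $A_{\rm or}$ and $\kappa^{-1}\inf_\pi W(\pi)$ lie in $[h_K+3,\,h_K+4]$. Furthermore, a single policy has*

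$$A\le Z\quad\text{and}\quad W\le\kappa Z,\qquad\text{where } Z=h_K+r^{-2}+\log\kappa+13. \tag{7}$$

*Proof of Proposition 2 and Theorem 4.* See Appendices D and E.

As $K\to\infty$ with $r$ fixed, the policy in (7) matches the oracle multiplier to first order and is also first-order optimal against the worst amplitudes. Many arms therefore drive the fixed-budget price to one, while they drive the fixed-confidence price in (5) to $\kappa$.

## 7 LIMITATIONS AND CONCLUSION

Certifying a winner requires extrapolating every loser, and selecting one safely requires extrapolating only one. These savings are first-order statements at fixed gaps. They disappear when the winner's own transient dominates the gap, as the last limit in Theorem 1 shows. This is consistent with the local price $\kappa$.

We assume Gaussian noise of known variance and report no simulations. The fixed-budget results use the exact shape (1), and (6) leaves an additive gap of five.

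## A SINGLE-ARM GEOMETRY AND CHANGE OF MEASURE

**Proof of Proposition 1.** (a) Put $y=\beta-\beta'\le\beta$. Completing the square gives

$$\sum_{s\le n}(u-ys^{-r})^2=D_nu^2+b_n(ua_n/b_n-y)^2 .$$

Minimize over $y\le\beta$ and use $a_n^2/b_n=n-D_n$.

(b) Since $0\le g(s)\le g(1)s^{-r}$, the bias of the mean lies in $[0,g(1)a_n/n]$. The OLS weights $w_s$ increase with $s$ and satisfy $\sum w_s=1$, $\sum w_ss^{-r}=0$, and $\sum w_s^2=1/D_n$. Let $q$ be the first index with $w_q\ge0$. Then

$$\sum_sw_sg(s)=\sum_sw_ss^{-r}\{s^rg(s)-q^rg(q)\}\le0,$$

because every term on the right is nonpositive. By Cauchy–Schwarz and (3), the absolute bias is at most $g(1)\sqrt{b_n/D_n}=O(g(1)n^{-r})$. □

We generate each arm's entire observation sequence in advance. The event that a policy ends with counts $\mathbf n$ and a given answer then depends only on the prefixes of lengths $\mathbf n$ and on the policy's independent randomization.

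**Lemma 1 (Gaussian shift).** *Every event $G$ determined by these prefixes and this randomization satisfies*

$$\mathbb P_\theta(G)\le\Phi\big(\Phi^{-1}(\mathbb P_{\theta'}(G))+\|\theta-\theta'\|_{\mathbf n}\big).$$

*Proof.* This is the Neyman–Pearson bound for two normal vectors with identity covariance whose means are at the stated distance. □

For fixed $\beta$ and $\mathbf n=(T,\dots,T)$, the instances $(\mu,\beta)$ and $(\mu,0)$ are at distance $O(T^{1/2-r})$. Their values of $\Phi^{-1}(e_T)$ therefore differ by $o(\sqrt T)$. This proves that $\mathcal E(\mu)$ is the same at every fixed $\beta$.

## B PROOF OF THE FIXED-CONFIDENCE THEOREM

### B.1 The deterministic budget

Let $\mathrm{Alt}_i$ be the set of instances whose best arm is not $i$. For any $\vartheta\in\mathbb R^{2K}$, put

$$d_{\mathbf n}(\vartheta,i)=\inf_{\theta'\in\mathrm{Alt}_i}\|\vartheta-\theta'\|_{\mathbf n}.$$

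This function is $1$-Lipschitz in $\vartheta$ for $\|\cdot\|_{\mathbf n}$. Write $d_{\mathbf n}=d_{\mathbf n}(\theta,1)$.

The closure of $\mathrm{Alt}_1$ requires $\mu_j'\le\mu_1'$ for some $j\neq1$. The function $I_n(\cdot,\beta)$ vanishes at zero, is monotone on either side of zero, and equals $D_nu^2$ for $u\le0$. Hence

$$d_{\mathbf n}^2=\min_{j\ne1}\min_{0\le u\le\Delta_j}\big[I_{n_1}(u,\beta_1)+D_{n_j}(\Delta_j-u)^2\big],$$

and $B_L=\min\{|\mathbf n|:d_{\mathbf n}^2\ge2L\}$. For $u\geq0$ we have $D_nu^2\le I_n(u,\beta)\le nu^2$. It follows that

$$d_{\mathbf n}^2\le C\min_in_i,\qquad\text{and}\qquad d_{\mathbf n}^2\ge c\min_in_i\ \text{ if all }n_i\ge2. \tag{8}$$

For large $L$, every feasible vector therefore has all $n_i\ge cL$, and $B_L\le CL$.

Fix $\epsilon>0$, take an optimal $\mathbf n$, and replace each $n_i$ by $\lceil(1+\epsilon)n_i\rceil$. By (3), for large $L$ both $D_{n_i}$ and $n_i-D_{n_i}$ grow by a factor of at least $1+\epsilon/2$. The ratio $b_n/a_n$ is nonincreasing in $n$, being a weighted average of the decreasing sequence $s^{-r}$. Thus (4) gives $B_{(1+\epsilon/2)L}\le(1+\epsilon)B_L+K$, uniformly in $\beta$. In particular,

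$$L'/L\to1\quad\Longrightarrow\quad\sup_\beta|B_{L'}/B_L-1|\to0. \tag{9}$$

On any range $cL\le n_i\le CL$ we have $\beta_1b_{n_1}/a_{n_1}\asymp\beta_1L^{-r}$. If this tends to zero, then uniformly on the range

$$d_{\mathbf n}^2=\min_{j\neq1}\frac{\Delta_j^2}{1/n_1+\kappa/n_j}+o(L).$$

If it tends to infinity, the positive part in (4) vanishes and $1/n_1$ is replaced by $\kappa/n_1$. Both main terms are homogeneous of degree one in $\mathbf n$, which gives the two limits of $B_L/L$.

### B.2 Lower bound

Let $G_{\mathbf n}$ be the event that the policy stops with counts $\mathbf n$ and answers $1$. It has probability at most $\delta$ under every member of $\mathrm{Alt}_1$. Lemma 1 gives

$$\mathbb P_\theta(G_{\mathbf n})\le\Phi\big(d_{\mathbf n}+\Phi^{-1}(\delta)\big),\qquad\Phi^{-1}(\delta)\sim-\sqrt{2L}.$$

If $|\mathbf n|<B_{(1-\epsilon)L}$, then $d_{\mathbf n}<\sqrt{2(1-\epsilon)L}$, so the bound is at most $e^{-c_\epsilon L}$ for large $L$. Summing over these vectors,

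$$\mathbb P_\theta(\tau<B_{(1-\epsilon)L})\le\delta+(CL+1)^Ke^{-c_\epsilon L}\to0,$$

uniformly in $\beta$. Let $\epsilon\downarrow0$ slowly and apply (9).

### B.3 Upper bound

Let $\widehat\theta_{\mathbf n}$ be the unconstrained OLS fit on prefixes $\mathbf n$. Put

$$\eta=\frac{\sqrt L}{\log(e+L)},\qquad\rho(t)=\sqrt{2K}+\sqrt{2L+2(K+1)\log t}.$$

The policy has three steps.

1. Pull each arm $n_0=\lceil\sqrt L\rceil+1$ times. Let $\widetilde\theta$ be the OLS fit and $\tilde\imath$ the arm with the smallest fitted intercept.
2. Among vectors with $|\mathbf n|\le L^2$ and $d_{\mathbf n}(\widetilde\theta,\tilde\imath)\ge\sqrt{2L}+3\eta$, choose one with the least total. Pull each arm up to its count. Skip this step if there is no such vector.
3. At the current counts $\mathbf n$, stop and answer $i$ if $d_{\mathbf n}(\widehat\theta_{\mathbf n},i)>\rho(|\mathbf n|)$ for some $i$. Otherwise pull a least-sampled arm and repeat this step.

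*Correctness.* For deterministic $\mathbf n$ with entries at least two, $\|\widehat\theta_{\mathbf n}-\theta\|_{\mathbf n}$ has the $\chi_{2K}$ law. Gaussian concentration gives $\mathbb P(\chi_{2K}>\sqrt{2K}+y)\le e^{-y^2/2}$. A wrong answer at counts $\mathbf n$ forces $\|\widehat\theta_{\mathbf n}-\theta\|_{\mathbf n}>\rho(|\mathbf n|)$. At most $t^{K-1}$ such vectors have total $t$, so the error probability is at most $\delta\sum_{t\ge2}t^{-2}<\delta$.

*Sample size.* Define $L'$ by $\sqrt{2L'}=\sqrt{2L}+4\eta$, and take $C$ with $B_{L'}\le CL$. Let $\Omega$ be the event that $\tilde\imath=1$ and that

$$\|\widetilde\theta-\theta\|_{\mathbf n}\le\eta,\qquad\|\widehat\theta_{\mathbf n}-\theta\|_{\mathbf n}\le\eta$$

for all $\mathbf n$ with entries at least two and $|\mathbf n|\le CL$.

The pilot intercepts have variance $O(1/n_0)$, and the pilot amplitudes have variance $n_0/(b_{n_0}D_{n_0})=O(n_0^{2r-1})$. Uniformly over these $\mathbf n$, the first norm is at most

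$$C\sum_i\big\{L^{1/2}|\widetilde\mu_i-\mu_i|+L^{1/2-r}|\widetilde\beta_i-\beta_i|\big\}.$$

Each summand is the absolute value of a centered normal with standard deviation $O(L^{1/4})$. The second norm is controlled by the $\chi_{2K}$ tail and a union bound. Hence $\mathbb P(\Omega^c)\le e^{-L^{1/3}}$ for large $L$, uniformly in $\beta$.

On $\Omega$, the Lipschitz property makes the optimizer of $B_{L'}$ feasible in step 2. The chosen $\mathbf n$ thus has $|\mathbf n|\le B_{L'}$ and $d_{\mathbf n}\ge\sqrt{2L}+2\eta$. By (8), its entries exceed $n_0$. Finally, $d_{\mathbf n}(\widehat\theta_{\mathbf n},1)\ge\sqrt{2L}+\eta>\rho(|\mathbf n|)$, so $\tau\le B_{L'}$.

For each integer $n\ge L^2$, a policy that is still running at time $Kn$ has all counts equal to $n$. By (8), $d_{\mathbf n}-\rho(Kn)\ge c\sqrt n$ there, so $\mathbb P(\tau>Kn)\le e^{-cn}$. Consequently,

$$\mathbb E_\theta\tau\le B_{L'}+K\lceil L^2\rceil e^{-L^{1/3}}+K\sum_{n\ge L^2}e^{-cn}=B_{L'}+o(1),$$

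uniformly in $\beta$. Equation (9) completes the proof. □

## C PROOF OF THE NONPARAMETRIC THEOREM

Constants in this appendix may also depend on the fixed transients. For counts at least two, put

$$\sigma_{ij}^2=\frac1{n_i}+\frac1{D_{n_j}},\qquad \bar d_{\mathbf n}(\mu,i)=\min_{j\ne i}\frac{\mu_j-\mu_i}{\sigma_{ij}}.$$

By (4), $\bar d_{\mathbf n}(\mu,1)=d_{\mathbf n}((\mu,0),1)$.

*Lower bound.* For each $(\mu',\beta')\in\mathrm{Alt}_1$, the curves $\mu_i'+g_i(s)+\beta_i's^{-r}$ form an admissible alternative. Their distance from the true curves is $\|(\mu',\beta')-(\mu,0)\|_{\mathbf n}$. The argument of Appendix B.2 therefore gives $\mathbb E\tau\ge(1-o(1))B_L(\mu,0)\sim\Gamma_\kappa(\mu)L$.

*Upper bound.* Use the policy of Appendix B.3, with $\bar d_{\mathbf n}(\widetilde\mu,\tilde\imath)$ in step 2. In step 3, answer $i$ as soon as

$$S_{ij}:=\{\widehat\mu_j(n_j)-\overline Y_i(n_i)\}/\sigma_{ij}>\rho(|\mathbf n|)\qquad\text{for all }j\ne i .$$

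For $i\ne1$ and deterministic $\mathbf n$, Proposition 1(b) shows that $S_{i1}$ is normal with variance one and negative mean. The error probability is thus at most $\sum_{t\ge2}Kt^{K-1}e^{-\rho(t)^2/2}\le Ke^{-K}\delta\le\delta$.

The pilot intercepts have bias $O(L^{-r/2})$ and standard deviation $O(L^{-1/4})$. For $|\mathbf n|\le CL$ we have $1/\sigma_{1j}=O(\sqrt L)$. If also all $n_i\ge cL$, then $\mathbb ES_{1j}=\Delta_j/\sigma_{1j}-O(L^{1/2-r})$. Both bias contributions are $o(\eta)$. With probability at least $1-e^{-L^{1/3}}$, we therefore have $\tilde\imath=1$ and

$$|\bar d_{\mathbf n}(\widetilde\mu,1)-\bar d_{\mathbf n}(\mu,1)|\le\eta,\qquad\min_{j\neq1}S_{1j}\ge\bar d_{\mathbf n}(\mu,1)-\eta$$

on these two ranges of $\mathbf n$, respectively. These are the inequalities used on $\Omega$ in Appendix B.3, and they give $\tau\le B_{L'}(\mu,0)$. At equal counts $n\ge L^2$ we have $\mathbb ES_{1j}-\rho(Kn)\ge c\sqrt n$, so the same tail bound applies. Hence $\mathbb E\tau\le B_{L'}(\mu,0)+o(1)$. □

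## D FIXED-BUDGET LOWER BOUNDS

Put $c_r=(1-r)/(1-2r)$. For $p>0$, direct integration gives

$$\int_0^p(u-vx^{-r})^2dx=\frac{pu^2}{\kappa}\qquad\text{when }u=c_rvp^{-r}. \tag{10}$$

**Lemma 2 (A limiting allocation).** *Let $\pi$ be safe, $\nu\in\mathbb R^K$, $j\in\arg\min_i\nu_i$, and $v\in[0,\infty)^K$. There is a probability vector $p$ with the following property. For every $\mu$ with a unique best arm other than $j$, and every $v'\ge0$,*

$$\mathcal E^{\rm w}(\mu)\le\frac12\sum_i\int_0^{p_i}\{\mu_i-\nu_i+(v_i'-v_i)x^{-r}\}^2dx. \tag{11}$$

*At $v'=0$ the right side also bounds $\mathcal E(\mu)$. If $v=0$, consistency at $\beta=0$ can replace safety.*

*Proof.* First suppose that $j$ is the unique minimizer of $\nu$, and put $\theta_T=(\nu,vT^r)$. By safety, the answer under $\theta_T$ is $j$ with probability at least $1/2$ for large $T$. Some count vector $\mathbf n^T$ therefore makes the event

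$$G_T=\{\text{final counts }\mathbf n^T,\ \text{answer }j\}$$

have probability at least $\frac12(T+1)^{-K}$. Pass to a subsequence along which $\mathbf n^T/T\to p$. This choice does not involve $(\mu,v')$.

Under $\theta_T'=(\mu,v'T^r)$ the event $G_T$ is an error. Lemma 1 gives

$$e_T(\theta_T')\ge\Phi\big(-\|\theta_T-\theta_T'\|_{\mathbf n^T}-O(\sqrt{\log T})\big).$$

By (3), the squared norm divided by $T$ tends to the sum in (11). This proves both bounds.

If $\nu$ has ties, lower $\nu_j$ by $\epsilon$ and take a limit point of the resulting vectors $p$ as $\epsilon\downarrow0$. The right side of (11) is continuous in $(p,\nu)$. □

**Lemma 3 (Budget constraints).** *For every safe $\pi$ with $A<\infty$, there is a positive probability vector $p$ such that*

$$A\ge\frac1{p_1}+\frac\kappa{p_2},\qquad W\ge\frac\kappa{p_1}+\frac\kappa{p_2},$$

$$Ap_k\ge\frac1{k-1},\qquad Wp_k\ge\frac\kappa{k-1}\qquad(k\ge3).$$

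*Without safety, the bounds on $A$ hold with $\kappa$ replaced by one.*

*Proof.* Apply Lemma 2 with $j=2$, with $v=(0,1,0,\dots,0)$, and with $\nu_1=\nu_2=0$ and $\nu_k=R^{2k}$ for $k\ge3$. Call the resulting vector $p^R$. Let $R\to\infty$ along a sequence for which $p^R\to p$.

*Arms $k\ge3$.* Let $\mu$ equal $\nu$ except that $\mu_k=-R^{2k+1}$. Then $H(\mu)=(2(k-1)+o(1))R^{-4k-2}$. With $v'=0$, the right side of (11) is

$$\tfrac12p_k^R(R^{2k+1}+R^{2k})^2+O(1).$$

Since $1/A\le H\mathcal E$, we obtain $1/A\le(k-1)p_k$, and in particular $p_k>0$. Choosing $v_k'=(\nu_k-\mu_k)(p_k^R)^r/c_r$ instead divides the main term by $\kappa$, by (10). This gives $1/W\le(k-1)p_k/\kappa$.

*Arms 1 and 2.* Let $\mu=(-u_1,u_2,\nu_3,\dots,\nu_K)$, with $u_1,u_2\ge0$ fixed and $\Delta=u_1+u_2>0$. Then $H(\mu)\to2/\Delta^2$, so

$$\frac{\Delta^2}{A}\le p_1u_1^2+\int_0^{p_2}(u_2-x^{-r})^2dx. \tag{12}$$

If $p_2=0$, taking $u_1=0$ contradicts $A<\infty$. If $p_1=0$, so does letting $u_1\to\infty$.

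Now set $u_2=c_rp_2^{-r}$, so that the integral equals $p_2u_2^2/\kappa$. With $u_1=p_2u_2/(\kappa p_1)$, the right side of (12) is $\Delta^2/(1/p_1+\kappa/p_2)$.

For $W$, take $v_1'=u_1p_1^r/c_r$, which replaces $p_1u_1^2$ by $p_1u_1^2/\kappa$. With $u_1=p_2u_2/p_1$, the bound becomes $\Delta^2/W\le\Delta^2/(\kappa/p_1+\kappa/p_2)$.

*Without safety.* Finite $A$ implies consistency at $\beta=0$, so we may use $v=0$. The integral in (12) becomes $p_2u_2^2$, and we take $u_i=1/p_i$. □

**Lower bounds in Theorem 3.** The case $A=\infty$ is trivial. Otherwise Lemma 3 gives $A\ge A_{p_1}$ and $W\ge W_{p_1}$. The convex functions $A_p$ and $W_p$ are minimized at $r$ and $1/2$, respectively. Projecting $p_1$ onto $[r,1/2]$ therefore increases neither.

For a deterministic allocation, label the arms so that arm 2 receives at most $T/2$ pulls along a subsequence. Running Lemma 2 within that subsequence yields $p_1\ge1/2$, and hence $A\ge A_{1/2}$.

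**Lower bounds in Theorem 4.** By Cauchy–Schwarz and (2), $A(p_1+p_2)\ge(1+\sqrt\kappa)^2=r^{-2}$. Adding the constraints for $k\ge3$ gives

$$A=A\sum_kp_k\ge r^{-2}+h_K-1.$$

The same summation gives $W\ge\kappa(h_K+3)$ and $A_{\rm or}\ge h_K+3$. □

## E FIXED-BUDGET UPPER BOUNDS

Every comparison below uses prefixes of deterministic length. Random choices of arms are handled by finite union bounds, which do not affect exponents. Leftover pulls are ignored. We repeatedly use one fact: a normal variable with mean at least $\Delta>0$ and variance at most $(V+o(1))/T$ is nonpositive with a probability whose exponent is at least $\Delta^2/(2V)$.

### E.1 The two-arm rule

At $\beta=0$, an error of $\pi^p$ implies

$$\overline Y_2(n)\le\overline Y_1(n)\qquad\text{or}\qquad\widehat\mu_2(T-n)<\overline Y_1(n).$$

The corresponding values of $V$ are $2/p$ and $A_p$. Since $(1-p)/p\le\sqrt\kappa\le\kappa$, we have $2/p\le A_p$. Thus $A\le A_p$.

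At arbitrary $\beta$, an error with $i=1$ implies $\widehat\mu_2(T-n)<\widehat\mu_1(n)$. An error with $i=2$ implies $\widehat\mu_2(n)\le\widehat\mu_1(T-n)$ or $\overline Y_2(n)\le\widehat\mu_1(T-n)$. In each case, the arm-2 statistic minus the arm-1 statistic has mean at least $\Delta_2$ and $V\le W_p$. Thus $W\le W_p$.

On $[r,1/2]$, $A_p$ increases strictly and $W_p$ decreases strictly. The lower bound therefore forces equality in both. This completes the proof of Theorem 3. □

### E.2 The appeal

Run $\pi^0$ with budget $\lfloor(1-t)T\rfloor-K\lceil\sqrt T\rceil$, and call its answer $i$. Let $j$ minimize $\widehat\mu_j(\lceil\sqrt T\rceil)$. If $i=j$, recommend this arm. Otherwise recommend $j$ exactly when

$$\widehat\mu_j(\lfloor(1-r)tT\rfloor)<\overline Y_i(\lfloor rtT\rfloor). \tag{13}$$

Reading all these prefixes takes at most $T$ pulls. For a fixed pair $(i,j)$, the difference in (13) has

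$$V=\frac1{rt}+\frac{\kappa}{(1-r)t}=\frac1{tr^2}.$$

At $\beta=0$, an error requires either $i\neq1$, or that (13) holds for a pair $(1,j)$. This gives the exponent in Proposition 2.

At arbitrary $\beta$, an error requires either $j\ne1$, or that (13) fails for a pair $(i,1)$. The first probability does not depend on $\beta$ and tends to zero. The second has exponent at least $tr^2\Delta_{\min}^2/2$ uniformly in $\beta$, because $\mathbb E\overline Y_i\ge\mu_i$. The policy is therefore safe. □

### E.3 Elimination

Fix $Z>0$ and call $T/Z$ pulls a *unit*, rounding prefix lengths down. *Phase $m$ with parameter $\gamma$* starts with $m+1$ active arms. It scores each on a prefix of $y_m=1/m+\gamma/m^2$ units and discards an arm with the largest score. Phases $K-1,\dots,M$ together use at most

$$My_M+\sum_{m=M}^{K-1}y_m\quad\text{units}. \tag{14}$$

**Lemma 4 (One phase).** *The probability that a phase discards the best arm has the following exponents.*

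1. *With score $\overline Y$ and $\gamma=1$, it is at least $1/(ZH)$ at $\beta=0$.*
2. *With score $\widehat\mu$ and $\gamma=1$, it is at least $1/(\kappa ZH)$ uniformly in $\beta$.*
3. *With score $\check\mu$ and $\gamma=\kappa$, both bounds hold.*

*Proof.* Fix the set $J$ of the other $m$ active arms, and let $\bar\Delta$ be their average gap. Jensen's inequality gives $H\ge2m/\bar\Delta^2$. If arm 1 is discarded, the average score over $J$ minus the score of arm 1 is nonpositive.

In case 1, this difference has mean $\bar\Delta$ and $V=Z(1+1/m)/y_m=Zm$. The exponent is at least $\bar\Delta^2/(2Zm)\ge1/(ZH)$. In case 2, the variance is multiplied by $\kappa$.

In case 3, take a union bound over which of the two statistics attains each minimum $\check\mu_j$, $j\in J$. Either statistic has mean at least $\mu_j$ and variance at most $1/D_n$, where $n$ is the prefix length. At $\beta=0$, bound $\check\mu_1$ above by $\overline Y_1$. This gives $V\le Z(1+\kappa/m)/y_m=Zm$. At arbitrary $\beta$, bound it above by $\widehat\mu_1$. This gives $V\le Z\kappa(1+1/m)/y_m\le\kappa Zm$. □

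**Upper bounds in Theorem 4.** By (14), a full elimination with $\gamma=1$ uses at most $h_K+2+\pi^2/6<h_K+4$ units. Cases 1 and 2, with $Z=h_K+4$, give $A_{\rm or}\le h_K+4$ and $\inf W\le\kappa(h_K+4)$.

Apply Proposition 2 to the first of these two policies, with $t=r^{-2}/(h_K+4+r^{-2})$. Since $\Delta_{\min}^2/2\ge1/H$, this proves the upper bound in (6).

For (7), let $M=\min\{K,\lceil\kappa\rceil\}$ and proceed in three stages.

1. If $K>M$, run phases $K-1,\dots,M$ as in case 3. Then $M\ge\kappa$, so $My_M\le2$ and $\kappa\sum_{m\ge M}m^{-2}\le2$. By (14), the cost is at most $h_K-h_M+4$ units.
2. On the $M$ survivors, run a full elimination as in case 1 to name the incumbent. Run another on the same survivors as in case 2 to name the appellant. The cost is at most $2h_M+8$ units.
3. If the two arms differ, decide by (13) with $t=r^{-2}/Z$. The cost is at most $r^{-2}$ units.

Because $h_M\le1+\log\kappa$, the total is at most the value of $Z$ in (7).

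At $\beta=0$, an error requires that the best arm is not the incumbent, or that it loses as the incumbent. Both events have exponent at least $1/(ZH)$, by Lemma 4 and Appendix E.2.

At arbitrary $\beta$, an error requires that the best arm is not the appellant, or that it loses as the appellant. These events have exponents at least $1/(\kappa ZH)$ and $1/(ZH)$, uniformly in $\beta$. Hence $A\le Z$ and $W\le\kappa Z$. □
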